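# EXACT SEPARATION CONSTANT FOR TESTING SYMMETRY IN NONPARAMETRIC REGRESSION, AND THE COST OF AN UNKNOWN CENTRE

Claude

*Autonomous unpublished manuscript*

We test the symmetry of a regression function from a Hölder ball of smoothness $\beta>1/4$ against alternatives separated in $L_2$. The design density is unknown and bounded away from zero and infinity. The noise has an unknown law with finite fourth moment. For a known centre of symmetry and each design density, we find the exact constant in the squared separation $n^{-4\beta/(4\beta+1)}$. It is given by an extremal problem for pairs of stationary processes. For an unknown centre, the minimax squared separation has order $(\sqrt{\ln n}/n)^{4\beta/(4\beta+1)}$, and for $\beta>1/2$ this order is attained without knowledge of the ball. The lower bounds are proved for Gaussian noise.

*Key words and phrases:* minimax hypothesis testing, exact separation constant, Hölder class, random design, unknown centre of symmetry.

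## 1. Introduction

The minimax study of symmetry of a regression curve is due to F. Leblanc and O. Lepski [10]. For $f$ in a Hölder ball $\Sigma(L,\beta,M)$ they considered
$$H_0:\ f(\cdot)=f(-\cdot)\qquad\text{against}\qquad H_1:\ \|f(\cdot)-f(-\cdot)\|_2^2\ge Fn^{-4\beta/(4\beta+1)}.$$
Their test keeps prescribed error probabilities $\alpha_1,\alpha_2$ asymptotically when $\beta>1$, the second and fourth moments of the noise are known, and $F>16L^2+C$ for an explicit $C$. The rate is that of Y. Ingster [6]. The least admissible $F$ was not determined.

Exact constants for $L_2$-separation were found by M. Ermakov [5] for ellipsoids, and by Y. Ingster and I. Suslina [8] for more general bodies in sequence space. For regression with uniform random design, again over ellipsoids, see [7] and [4]. The work of L. Comminges and A. Dalalyan [4] is the closest to ours: its null hypotheses are defined by diagonal quadratic functionals, and the squared norm of the odd part is such a functional. Exact constants for Hölder balls with sup-norm separation were obtained in [11]. Tests for more general invariances are proposed in [2].

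Our first result determines the least $F$ in the problem of [10], for every $\beta>1/4$ and every design density $p$ bounded away from zero and infinity. We find a number $F^*$ such that the prescribed errors are attainable when $F>F^*$, by a test which uses neither $p$ nor the moments of the noise. When $F<F^*$ and the noise is Gaussian, they are not attainable even if $p$ and the variance are known.

The even and odd parts of $f$ share one Hölder constraint. Consequently $F^*$ involves the covariance between $f(x)-f(-x)$ and a weighted mean of $f(x)$ and $f(-x)$. Our statistic uses both quantities, whereas that of [10] uses only differences. For integer $\beta$ we prove that this covariance term strictly lowers $F^*$ whenever $p$ is not even. The constant is variational, and we do not have a closed form for it.

Our second result removes the assumption that the centre of symmetry is known. The minimax squared separation then has order $(\sqrt{\ln n}/n)^{4\beta/(4\beta+1)}$, and for $\beta>1/2$ adaptation to the ball causes no further loss in rate. Here we obtain the rate only. In the related problem of shifted curves in Gaussian white noise, O. Collier [3] proved an upper bound with the same logarithmic factor and a lower bound without it. In our problem we show that the factor is necessary under Gaussian noise.

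Section 2 describes the model and the tests, and Section 3 states the results. Sections 4 and 5 prove the two minimax theorems. The supporting propositions and the properties of the constant are proved in the Appendix.

## 2. Problem statement and test procedures

We observe
$$Y_k=f(X_k)+\varepsilon_k,\qquad k=1,\dots,n,\tag{1}$$
where the $X_k$ are i.i.d. with density $p$ on $[-1,1]$, and the $\varepsilon_k$ are i.i.d. and independent of the design.

Write $\beta=m+\alpha$ with integer $m\ge0$ and $0<\alpha\le1$. For an interval $U$, let $H(U)$ be the set of functions with $|\varphi^{(m)}(s)-\varphi^{(m)}(t)|\le|s-t|^\alpha$ on $U$. For $L,M>0$ put
$$\Sigma=\Sigma(L,\beta,M)=\{f:\ f/L\in H[-1,1],\ \|f\|_\infty\le M\},$$
$$D(f,\theta)=\int_{|x|\le1-|\theta|}\big(f(\theta+x)-f(\theta-x)\big)^2dx.$$
For $0\le b\le1/2$ the hypotheses are given by the sets
$$\Omega_0(b)=\{f\in\Sigma:\min_{|\theta|\le b}D(f,\theta)=0\},\qquad \Omega_1(b,r)=\{f\in\Sigma:\min_{|\theta|\le b}D(f,\theta)\ge r\}.$$
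The problem of [10] is the case $b=0$. We use the notation
$$\gamma=2+\frac1{2\beta},\qquad q=\frac1{\gamma-1},\qquad h=n^{-2/(4\beta+1)},\qquad r_n=Fh^{2\beta},$$
and $f_\pm(x)=f(\pm x)$, $p_\pm(x)=p(\pm x)$ for $x\in[0,1]$. The standard normal distribution function is $\Phi$, and $z_l=\Phi^{-1}(1-\alpha_l)$, $l=1,2$.

**The constant.** Let $a=(a_+,a_-)$ be a pair of positive numbers. For a pair of functions $\varphi=(\varphi_+,\varphi_-)$ put
$$g=\varphi_+-\varphi_-,\qquad e=\frac{a_+\varphi_++a_-\varphi_-}{a_++a_-},\qquad v(a)=\frac{a_+a_-}{a_++a_-}.$$
For an array $G=(G_{ij})_{i,j\in\{+,-\}}$ of square integrable functions, define the Hilbertian seminorm
$$\|G\|_a^2=\min_{G_0}\sum_{i,j}a_ia_j\|G_{ij}-G_0\|_2^2.$$
The minimum is attained at $\bar G=(a_++a_-)^{-2}\sum a_ia_jG_{ij}$.

Let $\mathcal S$ be the class of bounded, centred, jointly stationary random pairs with paths in $H(\mathbb R)$, with $\mathbf Eg(0)^2=1$, and with square integrable covariances $R_{ij}(t)=\mathbf E\varphi_i(t)\varphi_j(0)$. Put
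$$\kappa(a)=\inf_{\mathcal S}\|R\|_a^2=\inf_{\mathcal S}\Big\{v(a)^2\int R_{gg}^2+2a_+a_-\int R_{eg}^2\Big\},\tag{2}$$
where $R_{gg}(t)=\mathbf Eg(t)g(0)$ and $R_{eg}(t)=\mathbf Ee(t)g(0)$. The two expressions agree because the map $(\sqrt{a_+}\varphi_+,\sqrt{a_-}\varphi_-)\mapsto(\sqrt{a_++a_-}\,e,\sqrt v\,g)$ is orthogonal. We shall see that $0<\kappa<\infty$. Since $\kappa$ is nondecreasing in each variable and homogeneous of degree two, it is continuous. Finally, define $u>0$ by
$$I(p)=\int_0^1\kappa\big(p(x),p(-x)\big)^{-q}dx,\qquad u^2=\frac{(F/2)^\gamma}{2\sigma^4L^{1/\beta}I(p)^{\gamma-1}},\tag{3}$$
where $\sigma^2=\mathbf E\varepsilon_1^2$.

**The test for a known centre.** As in [5], the weights come from the dual of a convex problem. Let $\Pi$ be the orthogonal projection of $L_2[0,1]$ onto the polynomials of degree at most $m$, with kernel $\Pi(s,t)$, and let $P=\mathrm{Id}-\Pi$. A random pair has *kernel* $\Gamma_{ij}(s,t)=\mathbf E\varphi_i(s)\varphi_j(t)$ and *energy* $\mathcal E(\Gamma)=\mathbf E\|g\|_2^2$. Let $\mathcal K$ be the set of kernels of random pairs with both components in $PH[0,1]$, and put
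$$V_a(\tau)=\min\{\|\Gamma\|_a^2:\ \Gamma\in\mathcal K,\ \mathcal E(\Gamma)\ge\tau\}.$$
The set $PH[0,1]$ is compact in $C[0,1]$. Hence the minimum is attained for small $\tau$. The function $V_a$ is convex and nondecreasing.

Let $\Gamma^*$ be a minimizer, and let $2\lambda$ be the right derivative of $V_a$ at $\tau$. Define
$$K_{ij}=\frac{a_ia_j}{\lambda}\,(\Gamma^*_{ij}-\bar\Gamma^*)+ij\,\Pi,\qquad Q_a(\varphi)=\sum_{i,j}\iint K_{ij}(s,t)\varphi_i(s)\varphi_j(t)\,ds\,dt,\tag{4}$$
where $ij=\pm1$ is the product of the signs. Fix a tolerance $0<\eta<1/4$, and take $\tau=\tau_a$ so small that Proposition 3 below applies.

Divide $[0,1]$ into $\lfloor\ln n\rfloor$ equal *cells*. Let $\hat p_\pm$ be the histogram estimators of $p_\pm$ on these cells, truncated to the range $[p_0,p_1]$ of assumption (D1) below. Let $a_\pm(x)$ be the largest number $p_0(1+\eta)^l$, $l=0,1,\dots$, not exceeding $\hat p_\pm(x)$. Put
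$$\hat I=\int_0^1\kappa(a(x))^{-q}dx,\qquad y(x)=\frac{r_n}{2\hat I}\,\kappa(a(x))^{-q}.\tag{5}$$
Divide each cell into the least number of equal *blocks* $B=[x_B,x_B+\ell_B]$ such that $\tau_aL^2\ell_B^{2\beta}\le y$. Divide each block into $\lceil nh/\ln^2n\rceil$ equal *bins*.

Following [10], we average the observations over mirror-image bins. Let $\hat Y_\pm(x)$ be the mean of those $Y_k$ for which $\pm X_k$ lies in the bin of $x$; an empty mean is zero. Define
$$\mathcal Q_n(\varphi)=\sum_B\ell_B\,Q_a\big(\varphi(x_B+\ell_B\,\cdot)\big),$$
where $a$ takes its value on $B$. Then $\mathcal Q_n(\hat Y)=\sum w_{kk'}Y_kY_{k'}$, with symmetric weights depending only on the design. We estimate $\sigma^2$ by Rice's estimator [13],
$$\hat\sigma^2=\frac1{2(n-1)}\sum_{k<n}(Y_{(k+1)}-Y_{(k)})^2,$$
the observations being ordered by their design points. Put
$$\hat T_n=\mathcal Q_n(\hat Y)-\hat\sigma^2\sum_kw_{kk},\qquad \Theta=\hat\sigma^2\Big(2\sum_{k\ne k'}w_{kk'}^2\Big)^{1/2}.$$
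The test rejects when $\hat T_n>z_1\Theta$. It uses $\beta,L,F,p_0,p_1,\eta$ and $\alpha_1$.

**The test for an unknown centre.** Let $\delta$ be the power of two in $[n^{-1}\ln^2n,\,2n^{-1}\ln^2n)$. Let $\tilde Y$ be the step function of means of the $Y_k$ over the bins of length $\delta$ in $[-1,1]$. For $\theta\in\delta\mathbb Z\cap[-b,b]$, a power of two $\ell\in[\delta,1/2]$, and $1\le j\le(1-|\theta|)/\ell$, put
$$Z_j=\sqrt{\frac n\ell}\int_{(j-1)\ell}^{j\ell}\big(\tilde Y(\theta+x)-\tilde Y(\theta-x)\big)dx=\sum_k\tilde w_{jk}Y_k,$$
$$S(\theta,\ell)=\sqrt\ell\,\sum_j\Big(Z_j^2-\hat\sigma^2\sum_k\tilde w_{jk}^2\Big).$$
The test rejects when
$$\min_\theta\max_\ell S(\theta,\ell)>\sqrt{\ln n}.\tag{6}$$
For $\beta>1/2$ the maximum is over all the above $\ell$, so the test depends only on $b$. For $1/4<\beta\le1/2$ we use the single scale $\ell_*$, the largest power of two not exceeding $(\sqrt{\ln n}/n)^{2/(4\beta+1)}$.

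## 3. Main results

We work under two assumptions.

**(D1)** $0<p_0\le p(x)\le p_1<\infty$ on $[-1,1]$.

**(N1)** $\mathbf E\varepsilon_1=0$, $\sigma^2>0$ and $\mathbf E\varepsilon_1^4<\infty$.

The law of the noise is fixed. No smoothness of $p$ is required.

**Theorem 1.** *Assume (D1), (N1) and $\beta>1/4$. Let $F>0$, $0<\alpha_1<1$ and $0<\eta<1/4$.*

(i) *Uniformly over $f\in\Omega_0(0)$ and over $p$ satisfying (D1), $\mathbf P_f\{\hat T_n>z_1\Theta\}\to\alpha_1$.*

(ii) *For each fixed $p$,*
$$\limsup_{n\to\infty}\sup_{f\in\Omega_1(0,r_n)}\mathbf P_f\{\hat T_n\le z_1\Theta\}\le\Phi\big(z_1-(1-4\eta)u\big).$$

(iii) *Fix $p$ and let the noise be Gaussian. Any tests $\psi_n$ with $\limsup_n\sup_{f\in\Omega_0(0)}\mathbf E_f\psi_n\le\alpha_1$, which may depend on $p$ and $\sigma$, satisfy*
$$\liminf_{n\to\infty}\sup_{f\in\Omega_1(0,r_n)}\mathbf E_f(1-\psi_n)\ge\Phi(z_1-u).$$

Since $\eta$ is arbitrary, for $\alpha_1+\alpha_2<1$ the exact separation constant under Gaussian noise is
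$$F^*=2\Big(2\sigma^4L^{1/\beta}I(p)^{\gamma-1}(z_1+z_2)^2\Big)^{1/\gamma}.$$
Every $F>F^*$ suffices under (N1).

To describe $\kappa$, put $\kappa_0=\inf_{\mathcal S}\int R_{gg}^2$. If the last term of (2) were omitted, the infimum would be $\kappa_0v(a)^2$.

**Theorem 2.** (i) *For every $\beta>0$,*
$$\kappa_0v(a)^2\le\kappa(a)\le\kappa_0v(a)^2\,\frac{a_+^2+a_-^2}{2a_+a_-}.$$

(ii) *If $\beta$ is an integer and $a_+\ne a_-$, the first inequality is strict.*

(iii) *If $\beta=1$, then $3\pi/(5\sqrt5)\le\kappa_0\le151\sqrt3/280$.*

For example, if $\beta=1$ and the design is uniform, the ratio $F^*/(\sigma^4L(z_1+z_2)^2)^{2/5}$ lies between $8.22$ and $8.57$.

**Theorem 3.** *Assume (D1), (N1) and $\beta>1/4$. Fix $0<b\le1/2$ and put $r_n'=F(\sqrt{\ln n}/n)^{4\beta/(4\beta+1)}$.*

(i) *If $F$ is large enough, the maximal error probabilities of the test (6) over $\Omega_0(b)$ and over $\Omega_1(b,r_n')$ both tend to zero, uniformly in $p$.*

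(ii) *If the noise is Gaussian and $F>0$ is small enough, the sum of these two maximal error probabilities has lower limit at least one for any sequence of tests, even when $p$ and $\sigma$ are known.*

## 4. Proof of Theorem 1

The proof rests on five propositions, which are established in the Appendix. Positive constants $c,C$ may change from line to line. They do not depend on $n$, $f$ or $p$. We often use the relations
$$n^2h^{4\beta+1}=1,\qquad nh\to\infty,\qquad |f(x)-f(x')|\le C|x-x'|^{\beta\wedge1}\quad(f\in\Sigma).$$

Let $\nu(U)$ be the number of design points in $U$. Let $A_n$ be the event that
$$\Big|\frac{\nu(U)}{n\int_Up}-1\Big|\le(\ln n)^{-1/10}$$
for all intervals $U\subset[-1,1]$ of length at least $n^{-1}\ln^{3/2}n$.

**Proposition 1.** *Uniformly in $p$ and $f\in\Sigma$, $\mathbf P(A_n)\to1$ and $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$.*

Let $H^\circ$ consist of the functions $\varphi\in H(\mathbb R)$ which vanish outside $[0,1]$ and, if $\alpha<1$, satisfy $|\varphi^{(m)}(t)|\le\frac12\min(t,1-t)^\alpha$ on $[0,1]$. This set is convex and symmetric. It has the *gluing property*: a sum of functions $\ell^\beta\varphi(\pm(x-x_0)/\ell)$, $\varphi\in H^\circ$, carried by nonoverlapping intervals belongs to $H(\mathbb R)$. A random pair is called *symmetric* if $\varphi$ and $-\varphi$ have the same law.

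**Proposition 2.** *We have $0<\kappa(a)<\infty$ and $V_a(\tau)\sim\kappa(a)\tau^\gamma$ as $\tau\to0$. For each $\eta>0$ there is a symmetric random pair with components in $H^\circ$ such that*
$$\mathcal E(\Gamma)>0,\qquad\|\Gamma\|_a^2\le(1+\eta)\,\kappa(a)\,\mathcal E(\Gamma)^\gamma.$$

**Proposition 3.** *For all sufficiently small $\tau$, the kernels (4) are continuous and define a nonzero self-adjoint operator $K$ on pairs with the following properties.*

(i) *$Q_a(\varphi)=0$ if $\varphi_+=\varphi_-$, and $K\varphi=0$ if, in addition, $\varphi_+$ is a polynomial of degree at most $m$.*

(ii) *$Q_a(\varphi)\ge\|g\|_2^2-(1-2/\gamma+\eta)\tau$ whenever $\varphi_\pm\in H[0,1]$.*

(iii) *$\sum_{i,j}\|K_{ij}\|_2^2/(a_ia_j)\le4(1+\eta)\tau^{2-\gamma}/(\gamma^2\kappa(a))$.*

Put $U_n=\sum_{k\ne k'}w_{kk'}\varepsilon_k\varepsilon_{k'}$ and $\Theta_0^2=2\sigma^4\sum_{k\ne k'}w_{kk'}^2$. We identify $f$ with the pair $(f_+,f_-)$, for which $\|g\|_2^2=D(f,0)/2$.

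**Proposition 4.** *On $A_n$ we have $\Theta_0\asymp r_n$. Uniformly in $p$ and $f\in\Sigma$,*
$$\hat T_n=\mathcal Q_n(f)+U_n+o_P(\|g\|_2^2+r_n),\qquad U_n/\Theta_0\Rightarrow N(0,1).$$
*For each fixed $p$, with probability tending to one, $\Theta_0\le(1+\eta)^2r_n/(\gamma u)$.*

Let $\mathcal B(t,x)=\inf_z\{t\Phi(-z)+\Phi(z-x)\}$. This function is nonincreasing in $x$.

**Proposition 5.** *Let the noise be Gaussian, and fix $p$ and $\eta>0$. There are priors $\pi_0$ on $\Omega_0(0)$ and $\pi_1$ on $\Sigma$, with $\pi_1(\Omega_1(0,r_n))\to1$, such that for every $t>0$ and any tests $\psi_n$,*
$$\liminf_n\big\{t\,\mathbf E_{\pi_0}\psi_n+\mathbf E_{\pi_1}(1-\psi_n)\big\}\ge\mathcal B\big(t,(1+\eta)^4u\big).$$

*Proof of (i).* Under the null hypothesis $g=0$, and $\mathcal Q_n(f)=0$ by Proposition 3(i). By Proposition 1, $\Theta/\Theta_0\to1$ in probability. Proposition 4 now gives $\hat T_n/\Theta\Rightarrow N(0,1)$ uniformly.

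*Proof of (ii).* On a block, the functions $f_\pm(x_B+\ell_B\,\cdot)/(L\ell_B^\beta)$ belong to $H[0,1]$. Apply Proposition 3(ii) and sum over the blocks. Since $\tau_aL^2\ell_B^{2\beta}\le y$ and $\int y=r_n/2$,
$$\mathcal Q_n(f)\ge\|g\|_2^2-(1-2/\gamma+\eta)\,r_n/2.$$
Under the alternative $\|g\|_2^2\ge r_n/2$. Hence Proposition 4 gives, uniformly,
$$\hat T_n\ge U_n+(1-\gamma\eta/2)\,r_n/\gamma-o_P(r_n).$$
The acceptance probability is therefore at most $\Phi\big(z_1-(1-\gamma\eta/2)(1+\eta)^{-2}u\big)+o(1)$. As $\gamma<4$, the coefficient of $u$ is at least $1-4\eta$.

*Proof of (iii).* Put $\bar u=(1+\eta)^4u$ and $t=\Phi'(z_1-\bar u)/\Phi'(z_1)$. Then $\mathcal B(t,\bar u)=t\alpha_1+\Phi(z_1-\bar u)$. By Proposition 5, the lower limit in (iii) is at least $\Phi(z_1-\bar u)$. Let $\eta\to0$. $\square$

## 5. Proof of Theorem 3

We argue conditionally on a design in $A_n$.

*Proof of (i).* For fixed $(\theta,\ell)$, write $Z_j=\mu_j+\zeta_j$, where $\mu_j$ is the conditional mean. The $\zeta_j$ are independent. Each is a sum of $O(n\ell)$ errors with coefficients $O((n\ell)^{-1/2})$, so $\mathbf E\zeta_j^4\le C$. Moreover,
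$$\mu_j=\sqrt{n\ell}\,\big(\bar g_j+O(\delta^{\beta\wedge1})\big),\tag{7}$$
where $\bar g_j$ is the mean of $g(x)=f(\theta+x)-f(\theta-x)$ over $[(j-1)\ell,j\ell]$. Replacing $\hat\sigma^2$ by $\sigma^2$ changes all the $S(\theta,\ell)$ by at most $C|\hat\sigma^2-\sigma^2|\delta^{-1/2}=o_P(1)$. We may therefore study $S_0=\sqrt\ell\sum_j(Z_j^2-\mathbf E\zeta_j^2)$.

Under the null hypothesis, take a grid point $\theta$ within $\delta$ of a true centre. Then $|g|\le C\delta^{\beta\wedge1}$. For every scale used by the test,
$$\sqrt\ell\sum_j\mu_j^2\le Cn\sqrt\ell\,\delta^{2(\beta\wedge1)}=O(n^{-c}).$$
The part of $S_0$ which is linear in the errors has variance $O(n^{-c})$. The diagonal quadratic part is centred and has variance $O(1/(n\ell))$. The off-diagonal part has a bounded fourth moment, by independence and Lemma 4 of the Appendix. Thus $\mathbf P\{S_0>\frac12\sqrt{\ln n}\}\le C/\ln^2n$. There are $O(\ln n)$ scales, so the first error probability tends to zero.

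Under the alternative, fix any grid point $\theta$ and take $\ell=\ell_*$. Put $\lambda=\sqrt{\ell\ln n}$, so that $\lambda\asymp n\ell^{2\beta+1}$. We first show that, for large $n$,
$$\sum_j\min(\lambda\mu_j^2,1)\ge(cF-C)\ln n,\tag{8}$$
with $c,C$ independent of $F$.

A polynomial of degree at most $m$ is determined by its means over $m+1$ consecutive intervals of length $\ell$. Apply Taylor's formula and equivalence of norms on windows of length at most $(m+2)\ell$, each containing $m+1$ such intervals. Summation gives the following inequality of Ingster (see also [1]):
$$\int_0^{1-|\theta|}g^2\le C\Big(\ell\sum_j\bar g_j^2+\ell^{2\beta}\Big).$$
Since $\delta^{\beta\wedge1}=o(\ell^\beta)$, (7) yields $\lambda\sum\mu_j^2\ge(cF-C)\ln n$. This proves (8) if all $\lambda\mu_j^2\le1$.

Otherwise, take $k=\lceil\ln^2n\rceil$ consecutive indices, one of which has $\lambda\mu_j^2>1$. On these indices, $\mu_j$ differs from a polynomial in $j$ of degree at most $m$ by $O(\sqrt{n\ell}\,(k\ell)^\beta)=o(1)$. By Markov's inequality for derivatives of polynomials, this polynomial is at least half of its maximal modulus on an interval of length $ck$. The sum in (8) is then at least $c\ln^2n$, and (8) follows.

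We next use the fact that the lower tail of a sum of nonnegative variables is controlled by second moments (cf. [12]). The inequality $e^{-x}\le1-x+x^2/2$, $x\ge0$, gives
$$\ln\mathbf E\exp\{-\lambda(Z_j^2-\mathbf E\zeta_j^2)\}\le-\lambda\mu_j^2+C\lambda^2(\mu_j^4+1).$$
If $\lambda\mu_j^2\le1/(2C)$, the right side is at most $-\lambda\mu_j^2/2+C\lambda^2$. In the opposite case, $\mathbf P\{|\zeta_j|>|\mu_j|/2\}\le1/2$ for large $n$, because $\lambda\to0$, and the left side is at most $-c$. In both cases it is at most $C\lambda^2-c\min(\lambda\mu_j^2,1)$.

There are at most $1/\ell$ indices $j$. The exponential Markov inequality and (8) thus give, for large $F$,
$$\mathbf P\{S_0\le2\sqrt{\ln n}\}\le\exp\{(C-cF)\ln n\}\le n^{-2}.$$
A union bound over the at most $n$ grid points completes the proof.

*Proof of (ii).* Take $\ell\sim(\varrho\sqrt{\ln n}/n)^{2/(4\beta+1)}$ with $1/\ell$ an integer and $\varrho>0$ small. Let $\varphi\in H^\circ$ be nonzero and symmetric about $1/2$. Put
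$$f=\sum_{-1/\ell<j\le1/\ell}\xi_j\varphi_j,\qquad\varphi_j(x)=L\ell^\beta\varphi(x/\ell-j+1),\qquad \xi_j=\pm1.$$
By the gluing property, $f\in\Sigma$ for large $n$.

Under the alternative prior the signs are independent and uniform. For each $|\theta|\le b$ we have $\mathbf ED(f,\theta)\ge c\ell^{2\beta}$, because $f(\theta+x)$ and $f(\theta-x)$ are uncorrelated when $|x|>\ell$. A change of one sign alters $D(f,\theta)$ by at most $C\ell^{2\beta+1}$. By the bounded differences inequality, $D(f,\theta)$ is less than half its mean with probability at most $e^{-c/\ell}$. The function $D(f,\cdot)$ is Hölder of order $\beta\wedge1$, uniformly over $\Sigma$. A union bound over a grid of mesh $n^{-4}$ therefore shows that $\min_{|\theta|\le b}D(f,\theta)\ge c\ell^{2\beta}$ with probability tending to one. So the prior concentrates on $\Omega_1(b,r_n')$ if $F$ is small enough, depending on $\varrho$.

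For the null prior, choose an integer $i$ uniformly subject to $|i\ell|\le b$. Then condition the signs on $\xi_j=\xi_{2i+1-j}$ whenever both indices occur. This gives $D(f,i\ell)=0$. Denote this matching of the indices by $\mathcal M_i$. Given $i$, the likelihood ratio with respect to the alternative mixture is
$$\Lambda_i=\prod_{\{j,j'\}\in\mathcal M_i}(1+t_jt_{j'}),\qquad t_j=\tanh\Big(\sigma^{-2}\sum_k\varphi_j(X_k)Y_k\Big).$$
Under that mixture the $t_j$ are independent and symmetric, and $\mathbf Et_j^2\le Cn\ell^{2\beta+1}$. Hence
$$\mathbf E\Lambda_i^2\le\exp(Cn^2\ell^{4\beta+1})\le n^{C\varrho^2}.$$

For $i\ne i'$, the composition of the two reflections is a nonzero translation. So $\mathcal M_i$ and $\mathcal M_{i'}$ have no common edge, and their union has no cycle. Every nonconstant term in the expansion of $\Lambda_i\Lambda_{i'}$ therefore contains some $t_j$ exactly once, and $\mathbf E\Lambda_i\Lambda_{i'}=1$. Consequently the $\chi^2$-divergence between the two mixtures is at most $C\ell\,n^{C\varrho^2}$. This tends to zero for small $\varrho$, which proves (ii). $\square$

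## 6. Appendix

### 6.1. Preliminary results

We identify kernels with integral operators, so that $\|\cdot\|_2$ is also the Hilbert–Schmidt norm. Operators act on pairs and arrays entrywise. The identity in (2) holds for kernels as well; in particular $\|\Gamma_{gg}\|_2\le\|\Gamma\|_a/v(a)$.

Let $\Pi_k$ be the projection onto functions which are polynomials of degree at most $m$ on each of $k$ equal subintervals of $[0,1]$, and let $P_k=\mathrm{Id}-\Pi_k$.

**Lemma 1.** *For a bounded random pair and a Hilbert–Schmidt operator $B$, we have $\mathbf E\|Bg\|_2^2\le\|B^*B\|_2\|\Gamma_{gg}\|_2$. If $\Gamma\in\mathcal K$ and $U$ is a union of $l$ of the $k$ subintervals, then*
$$\mathbf E\int_Ug^2\le\sqrt{l(m+1)}\,\|\Gamma_{gg}\|_2+Clk^{-2\beta-1}.\tag{9}$$

*Proof.* The first claim is the Cauchy–Schwarz inequality for $\operatorname{tr}(B^*B\,\Gamma_{gg})$. Apply it to the projection $\mathbb I_U\Pi_k$, which has rank $l(m+1)$. Taylor's formula bounds $\int_U(P_kg)^2$ by the last term of (9). $\square$

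**Lemma 2.** *A symmetric random pair with components in $H^\circ$ and positive energy satisfies $\kappa(a)\le\|\Gamma\|_a^2/\mathcal E(\Gamma)^\gamma$.*

*Proof.* Place independent copies of the pair on consecutive unit intervals, and shift the result by an independent variable uniform on $[0,1]$. This gives a stationary pair with paths in $H(\mathbb R)$, with $\mathbf Eg(0)^2=\mathcal E(\Gamma)$ and $R_{ij}(t)=\int\Gamma_{ij}(s+t,s)\,ds$. By Cauchy–Schwarz, $\|R\|_a\le\|\Gamma\|_a$. The rescaling $\varphi\mapsto T^\beta\varphi(\cdot/T)$ preserves $H(\mathbb R)$. It multiplies $\mathbf Eg(0)^2$ by $T^{2\beta}$ and $\|R\|_a^2$ by $T^{4\beta+1}=T^{2\beta\gamma}$. Choose $T^{2\beta}=1/\mathcal E(\Gamma)$. $\square$

Multiplication by a cut-off function may enlarge the Hölder seminorm considerably. The next lemma avoids this by means of compact corrections. The averaging over scales in its first case is a familiar device in the theory of Hölder spaces (cf. [9]).

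**Lemma 3.** *Let $0<\eta<1/4$. There exist an integer $J$, random signs $\xi_1,\dots,\xi_J$ with $\mathbf E\xi_l\xi_{l'}=0$ for $l\ne l'$, and operators $A_l=M_l+B_l$ from $L_2[0,1]$ to $L_2[0,J]$ with the following properties.*

(a) *$M_l$ multiplies by a function $\chi_l$ with values in $[0,1]$ and shifts the result to $[l-1,l]$. For at least $(1-3\eta)J$ indices, $\chi_l=1$ on $[\eta,1-\eta]$.*

(b) *$B_l$ is a Hilbert–Schmidt operator.*

(c) *For every $\varphi\in H[0,1]$, the function $t\mapsto(1+\eta)^{-1}J^{-\beta}\sum_l\xi_l(A_l\varphi)(Jt)$, extended by zero, belongs to $H^\circ$.*

*Proof.* Fix a smooth function $0\le\chi\le1$ which equals one on $[\eta,1-\eta]$ and is supported in $[\eta/2,1-\eta/2]$.

*Case $\alpha<1$.* Take $J=1$ and $\xi_1=1$. Let $W$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Put $W_d=d^{-1}W(\cdot/d)$. For $d\le\eta/4$, the function $\varphi_d=\varphi-W_d*\varphi$ is defined on $U=[\eta/4,1-\eta/4]$. There
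$$|\varphi_d^{(i)}|\le Cd^{\beta-i}\quad(i\le m),\qquad|(W_d*\varphi)^{(m+1)}|\le Cd^{\alpha-1}.$$
Hence an increment of $\varphi_d^{(m)}$ over a distance $r$ is at most
$$\min\{Cd^\alpha,\ r^\alpha+Crd^{\alpha-1}\}\le r^\alpha\big(1+C\min\{(d/r)^\alpha,(r/d)^{1-\alpha}\}\big).$$
The last minimum has a bounded sum over dyadic $d$, uniformly in $r$.

Let $\tilde\varphi$ be the average of $\varphi_d$ over $d=2^{-N-1},\dots,2^{-2N}$. Its Hölder seminorm on $U$ is at most $1+C/N$, and its derivatives of orders $0,\dots,m$ are $O(2^{-N\alpha})$. Put $A_1\varphi=\chi\tilde\varphi$. By Leibniz's rule, the seminorm of $A_1\varphi$ is at most $1+C/N+C_\eta2^{-N\alpha}$. Also $|(A_1\varphi)^{(m)}|\le C_\eta2^{-N\alpha}$, which is less than $\frac12(\eta/2)^\alpha$ for large $N$. This gives (c). The operator $\varphi\mapsto A_1\varphi-\chi\varphi$ has a bounded kernel, which gives (a) and (b).

*Case $\alpha=1$.* Now $|\varphi^{(m+1)}|\le1$ almost everywhere. Extend $\chi\varphi^{(m+1)}$ by zero, and let $A\varphi$ be its $(m+1)$-fold primitive vanishing on $(-\infty,0]$. Integration by parts gives, for $t\ge0$,
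$$A\varphi(t)=\chi(t)\varphi(t)+\frac{(-1)^{m+1}}{m!}\int_0^{t\wedge1}\partial_s^{m+1}\big[(t-s)^m\chi(s)\big]\varphi(s)\,ds.$$
Put $A_l\varphi(t)=\chi(t/J)\,A\varphi(t-l+1)$. Then (b) holds, and (a) holds for large $J$.

Let $J$ be a power of two, and multiply the columns of a Hadamard matrix of order $J$ by independent signs. By Hoeffding's inequality and a union bound, there is a choice of signs for which all partial row sums have modulus at most $s_J=\sqrt{2J\ln(4J^2)}$. Fix this choice, and let $\xi$ be a uniformly chosen row. Orthogonality of the columns gives $\mathbf E\xi_l\xi_{l'}=0$ for $l\ne l'$.

The function $G=\sum_l\xi_lA\varphi(\cdot-l+1)$ satisfies $|G^{(m+1)}|\le1$ and $|G^{(m)}|\le s_J+1$. Hence $|G^{(i)}|\le(s_J+1)J^{m-i}$ on $[0,J]$ for $i\le m$. Leibniz's rule yields
$$\big|(\chi(\cdot/J)\,G)^{(m+1)}\big|\le1+C_\eta(s_J+1)/J.$$
This is at most $1+\eta$ for large $J$, which proves (c). $\square$

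**Lemma 4.** *If $k,k'$ range over $N$ indices and $|c_{kk'}|\le A$, then $\mathbf E\big(\sum_{k\ne k'}c_{kk'}\varepsilon_k\varepsilon_{k'}\big)^4\le C(AN)^4$.*

*Proof.* In a term with nonzero expectation, each index occurs between two and four times. Such a term has at most four distinct indices, so there are $O(N^4)$ of them. Each is $O(A^4)$ by (N1). $\square$

### 6.2. Proof of Proposition 1

Divide $[-1,1]$ into $\lfloor n/\ln^{5/4}n\rfloor$ intervals of equal probability. By Chernoff's bound, all their counts have relative error at most $\frac12(\ln n)^{-1/10}$, except with probability $2n\exp(-c\ln^{21/20}n)$. Each interval in the definition of $A_n$ is approximated from inside and outside by unions of these intervals, with relative error $O(\ln^{-1/4}n)$. Thus $\mathbf P(A_n)\to1$.

Given the design, the pure noise part of $\hat\sigma^2$ has mean $\sigma^2$ and variance $O(1/n)$. The cross term is centred and has variance $O(1/n)$. Since $2(\beta\wedge1)>1/2$, the remaining part is at most $Cn^{-1}\sum|X_{(k+1)}-X_{(k)}|^{1/2}\le Cn^{-1/2}$. $\square$

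### 6.3. Proof of Proposition 2

Put $\kappa_*=\liminf_{\tau\to0}V_a(\tau)/\tau^\gamma$.

*Step 1: elementary bounds.* Lemma 2, applied to a fixed bump with a random sign, shows that $\kappa(a)<\infty$. Inequality (9), with $l=k$ a large multiple of $\tau^{-1/(2\beta)}$, shows that $\kappa_*>0$.

Given a pair in $\mathcal S$, consider $T^{-\beta}\varphi(T\,\cdot)$ on $[0,1]$. It has energy $T^{-2\beta}$, and $\|\Gamma\|_a^2\le T^{-2\beta\gamma}\|R\|_a^2$. Applying $P$ does not increase $\|\Gamma\|_a$. By Lemma 1, it lowers the energy by $O(T^{-2\beta-1/2})$. Letting $T\to\infty$, we obtain
$$\limsup_{\tau\to0}V_a(\tau)/\tau^\gamma\le\kappa(a).\tag{10}$$

*Step 2: coarse components of a minimizer are negligible.* Let $\tau\to0$ along a sequence realizing $\kappa_*$. Let $\varphi$ be a minimizing random pair, with kernel $\Gamma$, and fix $k$. Choose $l$ uniformly from $\{1,\dots,k\}$ and put
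$$\varphi'(t)=k^\beta(P_k\varphi)\big((l-1+t)/k\big).$$
The kernel $\Gamma'$ of this pair belongs to $\mathcal K$. Since $\gamma>2$, Lemma 1 gives
$$\mathcal E(\Gamma')=k^{2\beta}\,\mathbf E\|P_kg\|_2^2\ge k^{2\beta}\tau(1-o(1)).$$
Convexity of the squared seminorm gives $\|\Gamma'\|_a^2\le k^{2\beta\gamma}\|P_k\Gamma P_k\|_a^2$. By the definition of $\kappa_*$, it follows that $\|P_k\Gamma P_k\|_a^2\ge(\kappa_*-o(1))\tau^\gamma$. The map $\Gamma\mapsto P_k\Gamma P_k$ is an orthogonal projection, so
$$\|\Gamma-P_k\Gamma P_k\|_a=o(\tau^{\gamma/2})\qquad\text{for each fixed }k.\tag{11}$$

*Step 3: cutting off.* Fix a small $\eta$ and take the objects of Lemma 3, with the signs independent of $\varphi$. Let $\xi_0$ be a further independent uniform sign. The pair $\xi_0\sum_l\xi_lA_l\varphi$ is symmetric and has kernel $\tilde\Gamma=\sum_lA_l\Gamma A_l^*$. By (11), for each $k$,
$$\|A_l\Gamma A_l^*-M_l\Gamma M_l^*\|_a\le C_\eta\|B_lP_k\|_{\rm op}\|\Gamma\|_a+o(\tau^{\gamma/2}).$$
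Since $B_l$ is compact, $\|B_lP_k\|_{\rm op}\to0$ as $k\to\infty$. Hence the left side is $o(\tau^{\gamma/2})$. The kernels $M_l\Gamma M_l^*$ have disjoint supports, so
$$\|\tilde\Gamma\|_a^2\le J(\kappa_*+o(1))\tau^\gamma.$$

Lemma 1 gives $\mathbf E\|B_lg\|_2^2=O(\tau^{\gamma/2})=o(\tau)$. By (9) with $k=\lceil\tau^{-1/(2\beta)}\rceil$, the energy of $g$ outside $[\eta,1-\eta]$ is at most $C\sqrt\eta\,\tau$ for small $\tau$, with $C$ independent of $\eta$. Property (a) therefore yields
$$\mathcal E(\tilde\Gamma)=\sum_l\mathbf E\|A_lg\|_2^2\ge(1-C\sqrt\eta)J\tau.$$

Now rescale as in Lemma 3(c). The squared seminorm is multiplied by $(1+\eta)^{-4}J^{-4\beta-2}$, and the energy by $(1+\eta)^{-2}J^{-2\beta-1}$. We obtain symmetric pairs in $H^\circ$ whose ratio $\|\Gamma\|_a^2/\mathcal E(\Gamma)^\gamma$ is at most $(1+C\sqrt\eta)\kappa_*+o(1)$. As $\eta$ is arbitrary, Lemma 2 gives $\kappa(a)\le\kappa_*$. Together with (10), this proves all the assertions. $\square$

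### 6.4. Proof of Proposition 3

Compare the derivative of the convex function $V_a$ with its difference quotients at $\tau$ and $\tau(1\pm d)$. Let $\tau\to0$ and then $d\to0$. Proposition 2 gives $2\lambda\sim\gamma\kappa(a)\tau^{\gamma-1}$, whence
$$\frac{V_a(\tau)}{\lambda}\sim\frac{2\tau}{\gamma},\qquad\frac{V_a(\tau)}{\lambda^2}\sim\frac{4\tau^{2-\gamma}}{\gamma^2\kappa(a)}.\tag{12}$$
Continuity and self-adjointness are clear from (4). Property (i) follows from $\sum_{i,j}K_{ij}=0$ and $\Gamma^*=P\Gamma^*P$.

For $\Gamma\in\mathcal K$ and $0<d<1$, the definition of $V_a$ and its convexity give
$$\|(1-d)\Gamma^*+d\,\Gamma\|_a^2\ge V_a(\tau)+2\lambda d\,(\mathcal E(\Gamma)-\tau).$$
Letting $d\to0$, we find $\langle\Gamma^*,\Gamma\rangle_a\ge V_a(\tau)+\lambda(\mathcal E(\Gamma)-\tau)$. Apply this to the kernel of the deterministic pair $P\varphi$:
$$Q_a(\varphi)=\lambda^{-1}\langle\Gamma^*,\Gamma\rangle_a+\|\Pi g\|_2^2\ge\|g\|_2^2-\tau+V_a(\tau)/\lambda.$$
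Now (12) gives (ii).

The two summands of $K_{ij}$ are orthogonal. So the sum in (iii) equals $V_a(\tau)/\lambda^2+(m+1)/v(a)^2$, which is positive. Since $\tau^{2-\gamma}\to\infty$, (12) gives (iii). $\square$

### 6.5. Proof of Proposition 4

We condition on a design in $A_n$. Only finitely many values of $a$ occur. Therefore $\ell_B\asymp h$, the bins have length of order $n^{-1}\ln^2n$, and $\tau_aL^2\ell_B^{2\beta}=(1+o(1))y$. We have $|w_{kk'}|\le C/(n^2h)$, and $w_{kk'}=0$ unless $|X_k|$ and $|X_{k'}|$ lie in the same block.

*The expansion.* Write $\mathcal Q_n(\varphi)=\langle\varphi,K_n\varphi\rangle$. The operator $K_n$ is block diagonal and has bounded norm. By Proposition 3(i), on each block we may subtract a Taylor polynomial of $f_-$ from both components of $f$ without changing $K_nf$. Hence
$$\|K_nf\|_2^2\le C(\|g\|_2^2+r_n).$$
Write $\hat Y=f+d+\zeta$, where $\zeta$ is the averaged noise. Since $\beta>1/4$,
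$$\|d\|_\infty^2\le C(n^{-1}\ln^2n)^{2(\beta\wedge1)}=o(r_n).$$
For any fixed pair $G$, the variance of $\langle G,\zeta\rangle$ is at most $C\|G\|_2^2/n$. As $1/n=o(r_n)$, it follows that
$$\mathcal Q_n(\hat Y)=\mathcal Q_n(f)+\mathcal Q_n(\zeta)+o_P(\|g\|_2^2+r_n).$$
Furthermore,
$$\mathcal Q_n(\zeta)-\hat\sigma^2\sum_k w_{kk}=U_n+\sum_k w_{kk}(\varepsilon_k^2-\sigma^2)+(\sigma^2-\hat\sigma^2)\sum_k w_{kk}.$$
By the bound on the weights and Proposition 1, the last two terms are $O_P(n^{-3/2}h^{-1})=O_P(r_n/\sqrt{nh})$. This proves the expansion.

*The variance and the limit law.* Let $\bar p_i$ be the step function of bin averages of $p_i$. The kernels are uniformly continuous, and the number of bins in a block tends to infinity. Also $\sum_kw_{kk}^2=o(r_n^2)$. Therefore
$$\Theta_0^2=(1+o(1))\frac{2\sigma^4}{n^2}\sum_B\sum_{i,j}\iint\frac{K_{ij}(s,t)^2\,ds\,dt}{\bar p_i(x_B+\ell_Bs)\,\bar p_j(x_B+\ell_Bt)}.\tag{13}$$
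This has order $1/(n^2h)\asymp r_n^2$. The variable $U_n$ has variance $\Theta_0^2$ and is a sum of $O(1/h)$ independent centred block terms. By Lemma 4, each has fourth moment $O(n^{-4})$. Lyapunov's ratio is thus $O(h)$, which gives the uniform normal limit.

For fixed $p$, we have $\|\hat p_i-p_i\|_1\to0$ in probability. Also $\|\bar p_i-\hat p_i\|_1\le\|p_i-\hat p_i\|_1$. We may therefore replace $\bar p_i$ by $\hat p_i\ge a_i$ in (13), at a cost $o_P(r_n^2)$. Now use Proposition 3(iii), the relation
$$\tau_a^{2-\gamma}=(1+o(1))\,\ell_BL^{1/\beta}y^{2-\gamma},$$
and the identity $\int y^{2-\gamma}/\kappa(a)=(r_n/2)^{2-\gamma}\hat I^{\gamma-1}$, which follows from (5). They give
$$\Theta_0^2\le\big(1+\eta+o_P(1)\big)\Big(\frac{r_n}{\gamma u}\Big)^2\Big(\frac{\hat I}{I(p)}\Big)^{\gamma-1}.$$
Monotonicity, homogeneity and continuity of $\kappa$ bound the last factor by $(1+\eta)^2+o_P(1)$. This proves the last assertion. $\square$

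### 6.6. Proof of Proposition 5

We use priors with independent symmetric blocks, in the manner of [6]. Define $a(x)$ as in Section 2, but with the true cell averages $p_\pm^{\,c}$ in place of $\hat p_\pm$. Define $\hat I$ by (5), and let $y$ be $1+\eta$ times the function in (5). These objects are now deterministic, and $\hat I\ge I(p)-o(1)$.

For each value of $a$, take the random pair of Proposition 2, with kernel $\Gamma$, and now let $\tau_a$ be its energy. Form the blocks as in Section 2, and draw an independent copy of the appropriate pair for each block. For $x=x_B+\ell_Bt\in B$ put
$$f_\pm(x)=L\ell_B^\beta\varphi_\pm(t)\ \text{ under }\pi_1,\qquad f_\pm(x)=L\ell_B^\beta e(t)\ \text{ under }\pi_0.$$
By the gluing property and the bound $\|f\|_\infty\le Ch^\beta$, both priors are carried by $\Sigma$ for large $n$. The prior $\pi_0$ is carried by $\Omega_0(0)$. Under $\pi_1$, the variable $D(f,0)$ has mean $(1+\eta+o(1))r_n$ and variance $O(hr_n^2)$. Hence $\pi_1(\Omega_1(0,r_n))\to1$.

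*Comparison of the covariances.* Let $\Delta(x,x')$ be the difference of the covariance functions of $f$ under $\pi_1$ and $\pi_0$. It is $O(h^{2\beta})$, and it vanishes unless $|x|$ and $|x'|$ lie in the same block. The kernel of $e$ is $\bar\Gamma$, so
$$\sum_{i,j}a_ia_j\iint_{B\times B}\Delta(ix,jx')^2\,dx\,dx'=L^4\ell_B^{4\beta+2}\|\Gamma\|_a^2\le(1+\eta)L^{-1/\beta}\ell_B\,\kappa(a)\,y^\gamma.$$
Put
$$u_n^2=\frac1{2\sigma^4}\sum_{k,k'}\Delta(X_k,X_{k'})^2.$$
The diagonal terms contribute $O(nh^{4\beta})=o(1)$. The remaining $U$-statistic has variance $O(n^3h^{8\beta+2}+n^2h^{8\beta+1})=o(1)$. In its expectation, we may replace $p_i$ by $p_i^{\,c}\le(1+\eta)a_i$ at a cost $O(\sum_i\|p_i-p_i^{\,c}\|_1)=o(1)$. Since $\int\kappa(a)y^\gamma=((1+\eta)r_n/2)^\gamma\hat I^{1-\gamma}$, we get
$$u_n^2\le(1+\eta)^{3+\gamma}u^2+o_P(1).$$
Thus, with probability tending to one, the design lies in $A_n$ and $u_n\le(1+\eta)^4u$. It suffices to prove the asserted inequality conditionally, along an arbitrary sequence of such designs.

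*The likelihood ratios.* Let $\mathbf E_*$ denote expectation when $f=0$. For $l=0,1$, the likelihood ratio of the $\pi_l$-mixture with respect to this law is a product $\Lambda_l=\prod_B(1+\zeta_{l,B})$. The vectors $(\zeta_{0,B},\zeta_{1,B})$ are independent and centred.

Put $\langle f,f'\rangle_B=\sigma^{-2}\sum_{|X_k|\in B}f(X_k)f'(X_k)$. On the supports of the priors this is $O(nh^{2\beta+1})=O(\sqrt h)$. By symmetry of the priors,
$$1+\zeta_{l,B}=\int e^{-\langle f,f\rangle_B/2}\cosh\Big(\sigma^{-2}\sum_{|X_k|\in B}f(X_k)Y_k\Big)\,\pi_l(df).$$
Minkowski's inequality gives $\mathbf E_*\zeta_{l,B}^4\le Ch^2$. For independent $f\sim\pi_l$ and $f'\sim\pi_{l'}$,
$$\mathbf E_*\zeta_{l,B}\zeta_{l',B}=\mathbf E\cosh\langle f,f'\rangle_B-1=\tfrac12\mathbf E\langle f,f'\rangle_B^2+O(h^2).$$
Summing over the blocks gives $\sum_B\mathbf E_*(\zeta_{1,B}-\zeta_{0,B})^2=u_n^2+O(h)$.

The covariance matrices of $(\sum_B\zeta_{0,B},\sum_B\zeta_{1,B})$ are bounded. Along any subsequence on which they converge, Lyapunov's theorem and Taylor's formula for the logarithm give
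$$(\ln\Lambda_0,\ln\Lambda_1)\Rightarrow\big(N_0-\tfrac12\mathbf EN_0^2,\ N_1-\tfrac12\mathbf EN_1^2\big).$$
Here $(N_0,N_1)$ is centred Gaussian, and $u'=(\mathbf E(N_1-N_0)^2)^{1/2}\le(1+\eta)^4u$. The weighted sum of the errors of any test is at least $\mathbf E_*\min(t\Lambda_0,\Lambda_1)$. By Fatou's lemma, its lower limit is at least the same expectation for the limiting pair. That expectation equals $\mathcal B(t,u')\ge\mathcal B(t,(1+\eta)^4u)$. $\square$

### 6.7. Proof of Theorem 2

(i) The first inequality follows from (2). For the second, replace a pair by $(g/2,-g/2)$. For this pair $e=\vartheta g$, where $\vartheta=(a_+-a_-)/(2(a_++a_-))$, and substitution in (2) gives the bound. In particular $\kappa_0>0$.

(ii) Suppose that equality holds. Then there is a sequence in $\mathcal S$ along which $\int R_{gg}^2\to\kappa_0$ and $\int R_{eg}^2\to0$. The constants below are uniform along a tail of this sequence.

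The spectral density $S$ of $g$ satisfies $\int S=1$, $\int S^2\le C$ and $\int\omega^{2\beta}S\le4$. Hence at least half of its mass lies in a fixed compact set which does not contain zero. Let $W$ be the derivative of order $\beta$ of the standard normal density. Then $\mathbf E(\int gW)^2\ge c$, whereas $\mathbf E(\int eW\int gW)\to0$. For $e_0=(\varphi_++\varphi_-)/2=e-\vartheta g$, with $\vartheta\ne0$, this implies
$$\Big|\mathbf E\Big(\int e_0W\int gW\Big)\Big|\ge c.$$
Integrating by parts and using $|g^{(\beta)}|\le2$, we see that the mean of $|e_0^{(\beta)}|$ per unit length is at least $c$.

Since $|\varphi_\pm^{(\beta)}|\le1$, the function $d=2-|g^{(\beta)}|$ satisfies $2|e_0^{(\beta)}|\le d\le2$. Consider an independent, uniformly shifted grid of mesh $r=\kappa_0/8$. For some $c_1>0$, each grid interval $U$ satisfies $\int_Ud\ge c_1$ with probability at least $c_1$.

On such an interval, let $G$ be the polynomial of degree $\beta$ which is orthogonal to all lower degrees with respect to the weight $d$, has positive leading coefficient, and satisfies $\max_U|G|=1$. Let $\varphi_U$ be the $\beta$-fold primitive of $dG\,\mathbb I_U$ which vanishes to the left of $U$. By orthogonality it also vanishes to the right of $U$. Moreover,
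$$\Big|G^{(\beta)}\int\varphi_U\Big|=\int_UdG^2\ge c.$$
The inequality holds because the measure of $\{t\in U:|G(t)|\le x\}$ tends to zero as $x\to0$, uniformly over such normalized polynomials. As $|G^{(\beta)}|\le C$, we obtain $\int\varphi_U^2\ge c$. On the other grid intervals put $\varphi_U=0$.

With independent uniform signs $\xi_U$, the process $\tilde g=g+\sum_U\xi_U\varphi_U$ is bounded, centred and stationary, and $|\tilde g^{(\beta)}|\le2$. Its covariance is $R_{gg}+R'$, where $R'$ is supported in $[-r,r]$, $|R'|\le R'(0)$ and $R'(0)\ge c$. Apply the definition of $\kappa_0$ to $(\tilde g/2,-\tilde g/2)$, rescaled as in Lemma 2:
$$\sqrt{\kappa_0}\,(1+R'(0))^{\gamma/2}\le\|R_{gg}\|_2+R'(0)\sqrt{2r}=\sqrt{\kappa_0}\,\big(1+R'(0)/2\big)+o(1).$$
This is impossible, because $\gamma>2$ and $R'(0)\ge c$.

(iii) The lower bound is Ermakov's bound [5] for the larger Sobolev class. Put $W(\omega)=(1-\omega^2/20)_+$. Then $\int WS\ge4/5$ and $\int W^2=16\sqrt{20}/15$. By Cauchy–Schwarz,
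$$\int R_{gg}^2=2\pi\int S^2\ge\frac{3\pi}{5\sqrt5}.$$
For the upper bound, let $g$ be a uniformly shifted sequence of adjacent triangles of base $2$ and height $2$ with independent signs. Its covariance is twice the centred cubic B-spline. Thus $R_{gg}(0)=4/3$ and $\int R_{gg}^2=604/315$. After rescaling,
$$\kappa_0\le\frac{604}{315}\Big(\frac34\Big)^{5/2}=\frac{151\sqrt3}{280}.\qquad\square$$
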